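# The Limit of Accelerating Mini-batch SARAH by Step Size Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batch SARAH (MB-SARAH) is a recursive gradient method for finite sums, and Yang, Chen and Wang proposed to accelerate it through its step sizes alone. We determine how far this can go when the step sizes and loop lengths are fixed in advance. Let $q=\log_{1+\sqrt2}2\approx0.786$. For $n$ smooth strongly convex components, condition number $\kappa$ and mini-batch size $b$, the best nonnegative schedule halves the expected squared gradient norm with

$$n+n^{1-q}\,b^{\,q(1+q)/2}\,\kappa^{q}+b\,\kappa^{q}$$

component gradients, up to a factor $(n\kappa)^{o(1)}$. The main result is the lower bound. Its middle term arises because the recursive estimator retains the error made by a step much longer than $\sqrt b/L$. An explicit schedule attains the bound for every $b$.

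## I. Introduction

Variance-reduced methods such as SVRG [1] and SARAH [2] converge linearly on strongly convex finite sums. They compute a full gradient at the start of each loop and then take many cheap stochastic steps. With a constant step size, SARAH needs $O((n+\kappa)\log(1/\varepsilon))$ component gradients. Methods with momentum need only $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ [3].

Yang, Chen and Wang [4] keep the update of MB-SARAH [5] and change only its step size, using a damped random Barzilai–Borwein (RBB) rule. This raises the question of how much a change of step sizes can gain, and how the gain depends on the mini-batch size.

For gradient descent with a predetermined schedule, the answer is now known to be $\Theta(\kappa^q\log(1/\varepsilon))$ steps [6], [7]. For MB-SARAH this implies only that the number of steps is at least of order $\kappa^q$. It leaves open whether almost all of those steps can be cheap.

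This paper makes three contributions.

1. We prove a lower bound for MB-SARAH with any predetermined nonnegative step sizes and any loop lengths. It improves by a polynomial factor on the bounds that follow from oracle complexity and from gradient descent.
2. We give a schedule that matches the bound up to subpolynomial factors. The three exponents in $n^{0.214}b^{0.702}\kappa^{0.786}$ are therefore sharp.
3. We show that the RBB rule, with the parameters allowed in [4], needs $\Omega(b\kappa)$ gradients. The new schedule is polynomially faster on ill-conditioned problems.

Section II reviews earlier work and Section III fixes the model. Section IV describes the schedule, Section V states the results, and Section VI compares them with earlier bounds. Section VII concludes. Proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ and $x_+=\max\{x,0\}$. The *mass* of a list of steps is their sum. Unspecified constants $c,C$ are positive and absolute unless a dependence is shown.

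## II. Related Work

Tan et al. [8] brought the Barzilai–Borwein step into SVRG, and [4] uses a sampled version in SARAH. We take the setting of [4] but use none of its convergence claims.

Altschuler and Parrilo [6] introduced the silver schedule for gradient descent. Grimmer, Shu and Wang [9] and Zhang and Jiang [10] showed how to join two schedules by a long step. Our upper bound adapts their joining inequality to a biased recursive estimator. Bai and Zhou [11] study long steps for the stochastic gradient method.

On the negative side, Woodworth and Srebro [12] proved the oracle bound $\Omega(n+\sqrt{n\kappa}\log(1/\varepsilon))$. For gradient descent, Ma and Chen [13] built hard functions around selected long steps. Jung, Cho and Yun [14] introduced chains of Huber functions and a submodularity argument. Ye and Liu [15] reached the silver exponent, and Liu and Ye [16] treated strong convexity. Jeong and Hong [7] removed the remaining losses, showing that a convergent schedule of $T$ steps has $O(T\tau^{-q})$ steps longer than $\tau/L$, for $\tau\le\kappa$.

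We use the chain architecture of [14]–[16] and quote one construction from [15]. Lemma 5 is a weighted form of the extremal argument in [14], [15], and an estimate like Lemma 1 appears in [7]. The new ingredients of the lower bound are Lemma 2, which compares two arbitrary step scales, and Lemma 3, which exploits the SARAH estimator.

## III. Problem Formulation and Background

We minimize $P(w)=\frac1n\sum_{i=1}^nf_i(w)$ over $\mathbb R^d$, with $d$ arbitrary.

**Assumption 1.** Each $f_i$ has an $L$-Lipschitz gradient.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex.

We scale so that $L=1$, and assume $\kappa=1/\mu\ge2$ and $1\le b\le n$.

A *schedule* consists of steps $\eta_0,\dots,\eta_{T-1}\ge0$ and a set of $K$ *restart* times that includes $0$. It may depend on $n,b,\kappa$ and the target accuracy. A *loop* runs from one restart to the next.

Let the $S_k$ be independent uniform $b$-subsets of $\{1,\dots,n\}$, and let $P_S=\frac1b\sum_{i\in S}f_i$. MB-SARAH sets $w_{k+1}=w_k-\eta_kv_k$. Here $v_k=\nabla P(w_k)$ at a restart, and otherwise

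$$v_k=\nabla P_{S_k}(w_k)-\nabla P_{S_k}(w_{k-1})+v_{k-1}.$$

The error $e_k=v_k-\nabla P(w_k)$ vanishes at restarts. Within a loop it is a martingale, with increments

$$e_k-e_{k-1}=\nabla(P_{S_k}-P)(w_k)-\nabla(P_{S_k}-P)(w_{k-1}).\tag{1}$$

Terms shared by all the $f_i$ do not contribute to (1).

The *cost* of a schedule is $N=nK+2b(T-K)\ge\max\{nK,bT\}$. The schedule is *$\varepsilon$-accurate* if

$$\mathbb E\|\nabla P(w_T)\|^2\le\varepsilon\|\nabla P(w_0)\|^2$$

for every instance satisfying Assumptions 1 and 2 and every $w_0$. Throughout, $0<\varepsilon\le1/2$.

## IV. The Algorithm

### A. Step sizes inside a loop

Fix $0<\theta<\sqrt2-1$ and put

$$J=\lfloor\log_2(n/b)\rfloor,\qquad j_0=\lfloor\log_{2+\theta}\sqrt b\rfloor,$$

$$\Lambda=\frac{2+\theta}{2(1-2\theta-\theta^2)}\ge1,\qquad \omega=\min\Big\{\frac1{4\Lambda},\frac1{128^2(J+1)^2}\Big\}.$$

Write $|\mathsf B|$ for the mass of a list $\mathsf B$. Define $\mathsf B_0=(\omega)$ and

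$$\mathsf B_{j+1}=\begin{cases}(\mathsf B_j,\ \theta|\mathsf B_j|,\ \mathsf B_j),&j<j_0,\\ (\mathsf B_j,\ \mathsf B_j),&j\ge j_0.\end{cases}$$

Let $\mathsf L_j$ be the single loop with steps $(\mathsf B_j,\mathsf B_{j-1},\dots,\mathsf B_0)$.

### B. The proposed schedule

**Algorithm 1.**

1. Form $\mathsf O_0$ from 52 loops $\mathsf L_0$, then 52 loops $\mathsf L_1$, and so on up to 52 loops $\mathsf L_J$.
2. Form $\mathsf O_{l+1}=(\mathsf O_l,\ \theta|\mathsf O_l|,\ \mathsf O_l)$, where the middle step is a loop by itself. Stop at the first $l$ with $|\mathsf O_l|\ge2\kappa$.
3. Run MB-SARAH with $\lceil\log_4(1/\varepsilon)\rceil$ copies of $\mathsf O_l$.

**Remark.** Steps that use the recursive estimator stay below $\sqrt b$. Every longer step uses a full gradient and is followed by a restart.

## V. Convergence Analysis

We describe a schedule at scale $\tau$ by

$$\nu(\tau)=\#\{k:\eta_k\ge\tau\},\qquad \Psi(\tau)=\sum_k\min\{\eta_k/\tau,1\}.$$

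The function $\Psi$ is nonincreasing and at most $T$, and $\tau\Psi(\tau)=\int_0^\tau\nu$. The next three lemmas hold for every $\varepsilon$-accurate schedule and every $0<\delta<1/2$.

**Lemma 1.** For $2\le\tau\le\kappa$ and $M\ge1$,

$$\log(1/\varepsilon)+\nu(M\tau)\log M\le C\,\Psi(\tau).$$

**Lemma 2.** For $1\le\sigma\le\tau\le\kappa$,

$$\Psi(\tau)\le C_\delta(\sigma/\tau)^{q-\delta}\,\Psi(\sigma).$$

**Lemma 3.** If $b\le n/2$ and $\sqrt b\le\tau\le\kappa$, then

$$\Psi(\tau)\le C_\delta\big[(\sqrt b/\tau)^{1-\delta}\,\Psi(\sqrt b)+K\big].$$

*Proof.* See Appendices A and B.

Lemma 2 says that no range of scales gains more than the silver exponent. Lemma 3 says that above $\sqrt b$ almost nothing is gained until restarts pay for it. Define

$$W_1=n^{1-q}b^{q(1+q)/2}\kappa^q,\qquad W_2=b\kappa^q,\qquad W=W_1+W_2.$$

**Theorem 1.** Every $\varepsilon$-accurate schedule has cost $N\ge n$. If $W\ge2n$, then for every $\delta>0$,

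$$N\ge c_\delta\,\kappa^{-\delta}\,W\log(1/\varepsilon).$$

*Proof.* See Appendix C.

**Theorem 2.** For every $\delta>0$ there is a $\theta$ for which Algorithm 1 is $\varepsilon$-accurate with cost

$$N\le C_\delta\,(n\kappa)^\delta\,(n+W)\log(1/\varepsilon).$$

*Proof.* See Appendix D.

**Corollary 1.** For fixed $\varepsilon$, the least cost of an $\varepsilon$-accurate schedule is $(n+W)(n\kappa)^{o(1)}$.

We have $W_2\ge W_1$ exactly when $b\ge n^{2/(2+q)}\approx n^{0.718}$. On ill-conditioned problems, this is the mini-batch size at which MB-SARAH first matches the step count of optimally scheduled gradient descent.

## VI. Comparisons

These comparisons are analytical. No numerical experiments were run.

### A. Comparison with MB-SARAH-RBB

The method of [4] uses loops of length $m$ with a fixed first step $\eta_0$. On $f_i=\lambda w^2/2$, its other steps equal $\gamma/(b_H\lambda)$, where $\gamma$ and $b_H$ are its damping and curvature-batch parameters. The hypothesis of its theorems forces $\gamma/b_H\le1/\kappa$.

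If $m>\kappa$, one loop already costs at least $b\kappa$. If $m\le\kappa$, convergence for $\lambda=1$ requires $|1-\eta_0|\le(1-1/\kappa)^{-\kappa}\le4$. For $\lambda=\mu$, all steps are then at most 5, so halving the squared gradient takes $\Omega(\kappa)$ steps. In both cases the cost is $\Omega(b\kappa)$.

### B. Comparison with other bounds

The table gives exponents of $n$ at fixed accuracy. The earlier lower bound is $\max\{\sqrt{n\kappa},b\kappa^q\}$, from [12] and [7]. The earlier upper bound is $\min\{n+b\kappa,n\kappa^q\}$, from the constant-step analysis of [2] (which returns a random iterate) and from [6].

| $b$ | $\kappa$ | Earlier lower bound | This paper (tight) | Earlier upper bound |
|---|---|---|---|---|
| $1$ | $n^2$ | 1.573 | **1.786** | 2 |
| $\sqrt n$ | $n$ | 1.286 | **1.351** | 1.5 |
| $\sqrt n$ | $n^2$ | 2.073 | **2.138** | 2.5 |

## VII. Conclusion

We have determined the complexity of MB-SARAH under its best predetermined nonnegative schedule, for every mini-batch size and up to subpolynomial factors. Step sizes give a polynomial acceleration but do not reach the rate of momentum methods.

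Theorem 1 does not cover negative, adaptive or random steps. Section VI-A treats only the adaptive rule of [4], within its stated parameter range. Randomization can beat the silver exponent for convex gradient descent [17], so the answer for wider classes may differ.

## Appendix: Proofs

Auxiliary symbols are local to each part.

### A. Proof of Lemma 1

Take $f_i=uw^2/(2\tau)$ with $u\in[1,2]$. Accuracy gives $\sum_k\log|1-u\eta_k/\tau|\le\frac12\log\varepsilon$. For $x>0$,

$$\int_1^2\log|1-ux|\,du\ge(\log x)_+-13\min\{x,1\}.$$

Indeed, for $x\le1/4$ the integrand is at least $-4x$. For $x>1/4$ the integral equals $\log x+\int_1^2\log|u-1/x|\,du\ge\log x-1-\log2$. Integrating the accuracy inequality over $u$ proves the lemma. ∎

### B. Proofs of Lemmas 2 and 3

#### 1) Two tools

**Lemma 4** (Ye and Liu [15, Lemma 3.2]). For each $c>1$ there is $a\ge2$ with the following property. Take any nonnegative steps of mass $S$, followed by a step $h>2$. There are a convex 1-smooth $f\ge0$ on $\mathbb R^2$ and a threshold $\ell>0$ such that:

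- $f(x,y)=0$ for $x\le0$, $y\ge0$, and $\partial_yf=0$ for $y\ge\ell$;
- gradient descent on $f/2$ from $(1,0)$ has $x>0$ and $0\le y\le\ell$ at every iterate before the last;
- the last iterate has $y=\ell+\frac{h-2}{c(a+S)}$.

**Lemma 5.** Consider a row $u_0,x_1,u_1,\dots,x_m,u_m$ with $u_i>0$ and $x_j\ge0$. For $A\subseteq\{1,\dots,m\}$, deleting the $x_j$ with $j\in A$ cuts the row into pieces. Let $F_A$ be the product of the sums of the pieces, divided by $\prod_{j\in A}x_j$. Then

$$\min_AF_A\le\Big(\sum_iu_i^q\Big)^{1/q}.$$

*Proof.* We use induction on $m$, the case $m=0$ being trivial. The function $F=\min_AF_A$ is continuous in $x\in[0,\infty)^m$. It tends to 0 at infinity, as the choice $A=\{j:x_j\ge1\}$ shows. We may therefore take $x$ to maximize $F$ and, among maximizers, to maximize $\sum x_j$.

It suffices to find $j$ with

$$(u_{j-1}+x_j+u_j)^q\le u_{j-1}^q+u_j^q,\tag{2}$$

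because we can then merge these three entries and apply induction. If some $x_j=0$, then (2) holds. Assume that all $x_j>0$.

Each $\varphi_A=\log F_A$ is convex in $(\log x_j)_j$. Adding $j$ to $A$ multiplies $F_A$ by $yy'/(x_j(y+x_j+y'))$, where $y,y'$ are the sums of the two new pieces. This factor does not increase as $A$ grows. Hence, everywhere,

$$\varphi_A+\varphi_{A'}-\varphi_{A\cup A'}-\varphi_{A\cap A'}\ge0.\tag{3}$$

It follows that the minimizing sets at $x$ are closed under union and intersection. For two such sets, the left side of (3) vanishes at $x$, and so does its gradient.

Let $A_0\subset\dots\subset A_l$ be a maximal chain of minimizing sets, and suppose $l<m$. Then all $\varphi_{A_i}$ have the same derivative along some nonzero direction in the variables $\log x_j$.

Every minimizing set $A$ shares this derivative. Indeed, $(A\cap A_i)\cup A_{i-1}$ equals $A_{i-1}$ or $A_i$. The gradient identity thus gives equal derivatives for $A\cap A_i$ and $A\cap A_{i-1}$, and these sets run from $A_0$ to $A$.

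If the common derivative is nonzero, $F$ can be increased. If it is zero, convexity shows that small moves in either direction do not decrease $F$, and one of them increases $\sum x_j$. Both conclusions contradict the choice of $x$.

So $l=m$, and the last link of the chain gives $u_{j-1}u_j=x_j(u_{j-1}+x_j+u_j)$ for some $j$. Normalizing $u_{j-1}+x_j+u_j=1$, this reads $(1+u_{j-1})(1+u_j)=2$. With $p=1/q$, inequality (2) now follows by taking $a=u_{j-1}^q$ in

$$(1+a^p)(1+(1-a)^p)\le2\qquad(0\le a\le1).$$

To check this, note that the left side is symmetric about $1/2$ and equals 2 at $a=0$ and $a=1/2$. Its derivative has the sign of $(1-a)^{1-p}-a^{1-p}+1-2a$, which is concave on $(0,1/2]$ and zero at $1/2$. The sign can change only from negative to positive, so the maximum on $[0,1/2]$ is at an endpoint. ∎

#### 2) The hard instances

Fix $\tau$, an integer $M\ge4$, and numbers $B\ge1$ and $R\ge3072M$. Put $h_k=\eta_k/\tau$ and $h[s,t)=\sum_{s\le k<t}h_k$.

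An interval $[s,t)$ is a *window* if $h[s,t)\ge1$ and $h[s,t-1)\le M$. A window with $t\ge s+2$, $h_s\ge1$, $h_{t-1}\ge1$ and $h[s,t)\le M$ is called

- *sparse* if $\sum_{s\le k<t}\min\{Bh_k,1\}\le(B/R)^q$;
- *noisy* if $(s,t]$ contains no restart.

If $t=T$, we define $v_T$ by one further recursive update.

**Lemma 6.** There is $\tau_0(M,B)$, nondecreasing in $B$, such that the following holds for $\tau_0\le\tau\le\kappa/\tau_0$. An $\varepsilon$-accurate schedule has at most $C\Psi(\tau)\log M/\log R$ disjoint sparse windows. If $b\le n/2$ and $\tau\ge R\sqrt b$, the same bound holds for disjoint noisy windows.

*Proof.* Multiply the objective by $\tau$. The steps become $h_k$, and the components must be $\tau$-smooth and $\lambda$-strongly convex, where $\lambda=\tau/\kappa\le1/\tau_0$. All smallness conditions on $\lambda$ below depend only on $M$ and $B$. Each component will be $\frac\lambda2\|w\|^2$ plus convex terms, and $w_0=0$.

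**Sources.** We build the instance one window at a time. At each stage the last coordinate $z$ occurs in just one convex term $\psi$, shared by all components. We call $-\partial_z\psi$ the *force*. An *extension* adds new coordinates, together with convex terms that depend only on these and on $z$.

Let $\mathcal E$ be an event determined by the batches up to time $t$. The instance is a *source $(t,\gamma,\mathcal E)$* if the force lies in $[0,\gamma]$ everywhere and the following hold on each sample path of $\mathcal E$.

- **(S1)** The force is zero before some time $t'\le t$ with $h[t',t)\le M$.
- **(S2)** Take any extension whose new convex terms have zero gradient at $w_0,\dots,w_t$. Then the force equals $\gamma$ at every time $k\ge t$ with $h[t,k)\le2M$ and $z_k\le3M\gamma$.

The *value* of the source is $\gamma^2\Pr(\mathcal E)$. The function $\frac\lambda2z^2-z$ is a source at time 0 with value 1.

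Take a source at time $t_0$ and a window $[s,t)$ with $s\ge t_0$ and $h[t_0,s)<1$. We will extend it to a source at time $t$, multiplying its value by at least $cM^{-3}$. For a noisy or sparse window, the factor will be at least $cM^{-3}R^2$. By dilating the coordinates, we may assume $\gamma=1$.

**Locating $z$.** By (S1), up to time $t_0$ the coordinate $z$ stays in $[0,M]$ and decreases in total by at most $\lambda M^2\le1/16$. By (S2) and induction, for $t_0\le k<t$ we have $0\le z_k\le M+h[t_0,k)\le3M$ and

$$z_{k+1}=z_k+h_k(1-\lambda z_k).$$

Given $r\in[s,t)$, sort the paths by the value of $\max_{k\le r}z_k$ into $48M$ intervals of length $1/16$, and keep the most likely interval. At the price of a factor $1/(48M)$ in $\Pr(\mathcal E)$, we obtain a number $\beta\in[0,3M]$ with

$$z_k\le\beta\quad(k\le r),\qquad z_r\ge\beta-\tfrac18.\tag{4}$$

Every term added below has zero gradient up to time $r$ on this event, so (S2) remains available.

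**Closing a window.** Let $H_\gamma$ be a convex function with $H_\gamma'(x)=\min\{\gamma,x_+\}$. Each construction specifies a signed coordinate $y$ and numbers $\beta'\ge0$ and $D>0$. It adds a new last coordinate $z'$ and the *hinge*

$$H_{\gamma'}(y-z'-\beta'),\qquad \gamma'=D/(16M).$$

With the hinge in place, we will check that

$$y_t\ge\beta'+D,\qquad 4M\lambda(\beta'+D)\le D,\tag{5}$$

and that from time $t$ on, in any further extension and as long as $y$ has stayed at least $\beta'$,

$$y_{k+1}\ge(1-\lambda h_k)y_k-2\gamma'h_k.\tag{6}$$

These imply (S2) for the new source. For $h[t,k)\le2M$ they give

$$y_k\ge(1-2M\lambda)(\beta'+D)-4M\gamma'\ge\beta'+D/4.$$

If also $z'_k\le3M\gamma'$, then $y_k-z'_k-\beta'\ge D/16\ge\gamma'$, so the new force is $\gamma'$.

**An arbitrary window.** Let $r$ be the largest index with $h[r,t)\ge1$. Take $y=z$, $\beta'=\beta$ and $D=1/2$, and add only the hinge.

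The hinge is off through time $r$, and $h[r+1,t)<1$. This gives (S1). For $r\le k<t$ we have $\frac34h_k\le z_{k+1}-z_k\le h_k$, so (5) follows from (4). The old force is nonnegative, which gives (6). The last step of the window may be arbitrarily long.

**A noisy window.** Take $r=s$, $y=-z$, $\beta'=0$ and $D=R/192\ge16M$, so that $\gamma'\ge1$. The hinge is off through time $s$, which gives (S1).

Choose signs $\zeta_i$, with $\lfloor n/2\rfloor$ equal to $1$, as many equal to $-1$, and the remaining one, if any, equal to 0. Add to $f_i$ the term

$$\frac\tau8(1+\zeta_i)(z-\beta)_+^2.$$

Its mean derivative at time $k$ is $G_k=\frac\tau4(z_k-\beta)_+$. Let $\bar\zeta_k$ be the mean sign in $S_k$, and let $e_k$ now denote the $z$-coordinate of the error. By (1), $e_s=0$ and

$$e_k=e_{k-1}+\bar\zeta_k(G_k-G_{k-1})\qquad(s<k\le t).$$

The variable $\bar\zeta_k$ is symmetric. Since $b\le n/2$, its variance satisfies

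$$\mathbb E\bar\zeta_k^2=\frac{2\lfloor n/2\rfloor}{n}\cdot\frac{n-b}{b(n-1)}\in\Big[\frac1{3b},\frac1b\Big].$$

The expectation of a convex function of a sample sum is no larger without replacement than with replacement [18, Theorem 4]. Hence $\mathbb E\bar\zeta_k^4\le3/b^2$, and the Paley–Zygmund inequality gives $\Pr(\bar\zeta_k\ge1/(3\sqrt b))\ge2/243$.

Because $h_s\ge1$, we have $\beta+\frac12\le z_{s+1}\le3M$, so $G_{s+1}\ge\tau/8$. Put $x=G_{s+1}/(6\sqrt b)\ge4D$, which is determined before $S_{s+1}$ is drawn. With conditional probability at least $2/243$, we have $e_{s+1}\ge2x$. Condition on such a history.

As long as $e_k\ge x$, the error outweighs the old force and the hinge:

$$z_{k+1}\le(1-\lambda h_k)z_k-2Dh_k.\tag{7}$$

In particular, $G_{k+1}\le G_k$. Stop $e$ when it first falls below $x$, or at time $t$. Up to that time $G$ is monotone, so its squared increments sum to at most $G_{s+1}^2$.

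The stopped martingale $X_k=e_k-e_{s+1}$ therefore has variance at most $G_{s+1}^2/b=36x^2$. Doob's inequality for $(36x-X_k)^2$ gives $\Pr(\min_kX_k\le-x)\le36/37$. We restrict to the event, of conditional probability at least $1/37$, that $e_k\ge x$ throughout $(s,t]$.

On this event, (7) gives $z_t\le3M-2D(1-\lambda M)\le-D$, so (5) holds. Afterwards, while $z\le0$, the error either keeps the value $e_t>0$ or is reset to 0. The remaining forces on $z$ total at most $1+\gamma'\le2\gamma'$. This proves (6).

**A sparse window.** We never combine this construction with the noisy one. All components are therefore identical, and the trajectory is deterministic. Take $r=s$.

Apply Lemma 4 with $c=1+1/(2BM)$ to steps multiplied by a large $L_0=L_0(M,B)$, and put $\phi=L_0f/2$. For steps of mass $S\le M$ followed by a step $h\ge1/B$, gradient descent on $\phi$ ends above the threshold by

$$\frac{h-2/L_0}{c(a/L_0+S)}\ge\frac h{S+1/B}.\tag{8}$$

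The inequality holds for large $L_0$ because $cS\le S+1/(2B)$. The same choices work for every smaller $B$.

Now apply Lemma 5. Let the $x_j$ be those numbers $Bh_k$, $s<k<t-1$, that are at least 1. Let each $u_i$ be 1 plus the sum of the remaining $Bh_k$ in the corresponding gap. Sparsity gives $\sum u_i^q\le\sum u_i\le(B/R)^q$. We obtain times $s=k_0<k_1<\dots<k_j=t-1$ with

$$\prod_{i=1}^j\frac{h_{k_i}}{h[k_{i-1}+1,k_i)+1/B}\ge\frac{Bh_{t-1}}{B/R}\ge R.\tag{9}$$

Add a term $\chi(z)$ with $\chi'(z)=\min\{1,4(z-\beta)_+\}$. It cancels the old force when $z\ge\ell_1:=\beta+1/4$. Put $y^1=z$ and $D_1=z_{s+1}-\ell_1\ge1/4$.

For $i=1,\dots,j$, let $\phi_i$, with threshold $\ell^{(i)}$, be the function above for the steps in $(k_{i-1},k_i]$. Add a coordinate $y^{i+1}$ and the term

$$D_i^2\,\phi_i\big((y^i-\ell_i)/D_i,\ y^{i+1}/D_i\big).$$

Set $\ell_{i+1}=D_i\ell^{(i)}$, and let $D_{i+1}/D_i$ be the left side of (8). Let $U$ be the sum of these terms and $\chi(z)-z$.

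Consider gradient descent on $U$, started at $(z_{s+1},0,\dots,0)$ at time $s+1$. By Lemma 4 and induction, at times in $(k_{i-1},k_i]$ we have $y^i>\ell_i$ and $0\le y^{i+1}\le\ell_{i+1}$. Only the $i$th term then acts on these two coordinates, and all later coordinates stay at 0.

Thus $y=y^{j+1}$ is at most $\ell_{j+1}$ before time $t$. By (8) and (9), it is at least $\ell_{j+1}+R/4$ at time $t$. These iterates are bounded by some $C(M,B)$, because $U$ is $(2L_0+4)$-smooth, $\|\nabla U(0)\|=1$, and the mass is at most $M$.

Each $\phi_i$ is nondecreasing in its first argument, since it is convex and vanishes on the negative first axis. The actual trajectory therefore keeps $z\le3M$ in the window, and the old force stays equal to 1.

While the hinge is off, the actual gradient in these coordinates differs from $\nabla U$ only by $\lambda$ times the iterate. The discrete Grönwall inequality bounds the distance between the two trajectories by $C'(M,B)\lambda\le1/16$.

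Take $\beta'=\ell_{j+1}+1/16$ and $D=R/8$. The hinge is then off before time $t$, so (S1) holds. Also (5) holds, since $\beta'$ is bounded in terms of $M$ and $B$. Convexity and Lemma 4 give $\partial_y\phi_j\le0$ everywhere, which proves (6).

**Assembly.** Take $m$ disjoint windows, all sparse or all noisy. Cut each stretch outside them, from the left, into shortest intervals of mass at least 1, leaving a remainder of mass below 1. These intervals are windows. Every window contributes at least 1 to $\Psi(\tau)$, so there are at most $\Psi(\tau)$ windows in all.

Apply the constructions in order. The smoothness constants of the terms containing any one coordinate sum to at most $\lambda+8+2L_0+\tau/2$. This is at most $\tau$ for large $\tau_0$, so the instance is admissible.

We have $\|\nabla P(w_0)\|=1$. On the event of the final source, (S2) gives $|\partial_zP(w_T)|=\gamma-\lambda z_T\ge\gamma/2$. Accuracy therefore implies

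$$(cM^{-3})^{\Psi(\tau)}R^{2m}\le4\varepsilon\le2.$$

Since $\Psi(\tau)\ge c$ by Lemma 1, the bound on $m$ follows. ∎

#### 3) Counting long steps

Running the schedule twice preserves accuracy and doubles $\nu$, $\Psi$ and $K$. We may thus assume that $\nu(\tau)$ is even. Pair consecutive steps with $h_k\ge1$. This gives $\nu(\tau)/2$ disjoint intervals that begin and end with such a step.

An interval of mass above $M$ either contains a step $h_k\ge\sqrt M$ or contributes at least $\sqrt M$ to $\Psi(\tau)$. By Lemma 1, there are at most $C\Psi(\tau)/\log M$ such intervals. Among the others, at most $(R/B)^q\Psi(\tau/B)$ are not sparse, and at most $K$ are not noisy.

Given $\alpha>0$, choose first $M$ and then $R$ large, depending only on $\alpha$. For $\tau_0\le\tau\le\kappa/\tau_0$, Lemma 6 yields

$$\nu(\tau)-\alpha\Psi(\tau)\le2(R/B)^q\,\Psi(\tau/B),\tag{10}$$

$$\nu(\tau)-\alpha\Psi(\tau)\le2K\qquad\text{if } b\le n/2\text{ and }\tau\ge R\sqrt b.\tag{11}$$

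Almost everywhere, $(\tau^{1-\alpha}\Psi)'=\tau^{-\alpha}(\nu-\alpha\Psi)$.

For Lemma 2, take $\alpha=1/10<1-q$. Use (10) with $B=\tau/\sigma$ and integrate over $\sigma\le\tau\le B_*\sigma$. This gives

$$\Psi(B_*\sigma)\le C_*B_*^{-q}\,\Psi(\sigma)$$

whenever $[\sigma,B_*\sigma]\subset[\tau_0,\kappa/\tau_0]$, where $\tau_0=\tau_0(M,B_*)$. The constant $C_*>1$ does not depend on $B_*$. Choose $B_*=C_*^{1/\delta}$ and iterate. The scales left over at the two ends span a ratio bounded in terms of $\delta$, and monotonicity of $\Psi$ covers them.

For Lemma 3, take $\alpha=\delta$ and $B=1$, and integrate (11) from $\sigma=\tau_0R\sqrt b$. For $\sigma\le\tau\le\kappa/\tau_0$ we get

$$\Psi(\tau)\le(\sigma/\tau)^{1-\delta}\Psi(\sigma)+4K.$$

Monotonicity again covers the ends. ∎

### C. Proof of Theorem 1

The first restart costs $n$. For the second claim we may assume $\delta<1/2$. Lemmas 1 and 2 give

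$$\log(1/\varepsilon)\le C\Psi(\kappa)\le C_\delta\kappa^{\delta-q}T.$$

Since $N\ge bT$, this proves the theorem when $W_1\le2W_2$.

Suppose $W_1>2W_2$. Put $\tau=n/b^{(1+q)/2}$, so that $W_1=n(\kappa/\tau)^q$. The inequality $W_1>W_2$ is equivalent to $\tau>\sqrt b$, and $W_1>2W_2$ then gives $n>2b$. Also $W\ge2n$ gives $W_1\ge n$, so $\tau\le\kappa$.

Apply Lemma 2 between $1$ and $\sqrt b$, and Lemma 3 between $\sqrt b$ and $\tau$:

$$\Psi(\tau)\le C_\delta\big[\tau^{\delta-1}b^{(1-q)/2}T+K\big]=C_\delta\big[\tau^\delta bT/n+K\big]\le 2C_\delta\tau^\delta N/n.$$

Lemma 2 between $\tau$ and $\kappa$, followed by Lemma 1, gives

$$\log(1/\varepsilon)\le C'_\delta\,\kappa^\delta(\tau/\kappa)^qN/n=C'_\delta\,\kappa^\delta N/W_1.\qquad∎$$

### D. Proof of Theorem 2

Write $g_k=\nabla P(w_k)$ and $D_{jk}=P(w_j)-P(w_k)-g_k^T(w_j-w_k)$. Smoothness and convexity give $\|g_j-g_k\|^2\le2D_{jk}$. Applying the same inequality to each $f_i$ in (1) gives, within a loop,

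$$\mathbb E\|e_{k+1}-e_k\|^2\le\tfrac2b\,\mathbb ED_{k,k+1}.\tag{12}$$

For an interval $I=[s,t)$ of mass $A$ and a vector $a$, define

$$V_I(a)=\frac12\Big\|\sum_{k\in I}\eta_k(g_k+a)\Big\|^2-\frac{A^2}2\|g_t+a\|^2-\sum_{k\in I}\eta_kD_{tk},\qquad \xi_I(a)=\sum_{k\in I}\eta_k(a-e_k).$$

The function $V_I$ is affine in $a$, with slope $A\sum_{k\in I}\eta_k(g_k-g_t)$.

#### 1) Joining two intervals

Let $I$ consist of $I_1=[s,r)$, a step $h=\eta_r$, and $I_2=[r+1,t)$. We also allow no middle step, in which case $h=0$ and $I_2=[r,t)$. Let $A$ and $B$ be the masses of $I_1$ and $I_2$. For a given $a$, put

$$g=g_r+a,\qquad Y=\|g\|^2-\|g_t+a\|^2,\qquad \xi=\xi_{[r,t)}(a),$$

$$u=\sum_{I_1}\eta_k(g_k-g_r),\qquad \Delta=\sum_{I_2}\eta_k(g_r-g_k),\qquad X=D_{tr}+g^T\Delta,$$

$$\Gamma=\sum_{I_2}\eta_kD_{rk},\qquad \Gamma'=\sum_{I_2}\eta_kD_{tk}.$$

We have $w_r-w_t=(B+h)g-\Delta-\xi$ and $D_{tk}=D_{rk}+D_{tr}+(g_k-g_r)^T(w_r-w_t)$. Substituting these and expanding the squares gives three identities:

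$$V_I=V_{I_1}+V_{I_2}+(A+h)\Big[\frac{A+h+2B}2Y-X\Big]+u^T\xi,\tag{13}$$

$$\tfrac12B^2Y+hX=V_{I_2}+\Gamma+(B+h)D_{tr}+\tfrac12\|\Delta\|^2+\Delta^T\xi,\tag{14}$$

$$B^2Y-(B-h)X=2V_{I_2}+\Gamma+\Gamma'+hD_{tr}+\Delta^T\xi.\tag{15}$$

The bracket in (13) equals $\alpha$ times the left side of (14) plus $\alpha'$ times that of (15), where

$$\alpha=\frac{AB-h(A+B+h)}{B^2(B+h)},\qquad \alpha'=\frac{1+\alpha h}{B-h}.$$

Call the join *admissible* if either $A=B$ and $h=\theta B$, or $A\ge B$ and $h=0$. In both cases $\alpha,\alpha'>0$, $\alpha+\alpha'\le2\Lambda\alpha$, and $m:=(A+h)(\alpha+\alpha')\ge1$.

Suppose the join is admissible, $\mathbb EV_{I_2}\ge0$ and $\mathbb Eu^T\xi=0$. Completing the square in $\Delta$ gives

$$\mathbb EV_I\ge\mathbb EV_{I_1}+\mathbb EV_{I_2}+m\,\mathbb E\big[V_{I_2}+\Gamma-\Lambda\|\xi\|^2\big].\tag{16}$$

#### 2) Inside one loop

At the end $t$ of a loop, let $v_t$ and $e_t$ denote the values that one more recursive update would give. Put $Q_I=\sum_{k\in I}\mathbb ED_{k,k+1}$. Call $I=[s,t)$ *balanced* if $\mathbb EV_I(e_t)\ge\frac\omega2Q_I$.

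A single step $\omega$ is balanced. Indeed, $V_I$ is affine and its slope is determined before $S_{s+1}$ is drawn, so $\mathbb EV_I(e_{s+1})=\mathbb EV_I(e_s)$. Moreover,

$$V_I(e_s)=\omega D_{s,s+1}-\tfrac12\omega^2\|g_s-g_{s+1}\|^2\ge(\omega-\omega^2)D_{s,s+1}.$$

An admissible join of balanced intervals is balanced if $B+h\le\omega\sqrt b$ and $I_2$ begins with a step $\omega$. To see this, take $a=e_t$ in (16). The martingale property gives $\mathbb Eu^T\xi=0$ and $\mathbb EV_{I_1}(e_t)=\mathbb EV_{I_1}(e_r)$. By (12),

$$\Lambda\mathbb E\|\xi\|^2\le2\Lambda\omega^2Q_{[r,t)}\le\tfrac\omega2Q_{[r,t)}.$$

Without a middle step, the last expectation in (16) is thus nonnegative. With one, $\Gamma\ge\omega D_{r,r+1}$, so it is at least $\frac\omega2\mathbb ED_{r,r+1}$, as required.

Each loop $\mathsf L_j$ is a sequence of *atoms* $\mathsf B_l$, $l\le j_0$, whose masses are nonincreasing and at most $\omega\sqrt b$. Every atom is therefore balanced. Appending atoms one at a time shows that every union of consecutive atoms is balanced too.

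For such a union $I=[r,t)$ of mass $B$, put $Z_I=\mathbb E\|v_r\|^2-\mathbb E\|v_t\|^2$ and $\sigma_I^2=\mathbb E\|e_t-e_r\|^2$. Use (14) with $I_2=I$, $h=0$ and $a=e_t$. Since $\mathbb EY=Z_I+\sigma_I^2$ and $\|\xi\|_2\le B\sigma_I$, we get

$$\omega Q_I+\tfrac12\mathbb E\|\Delta\|^2\le B^2(Z_I+3\sigma_I^2).\tag{17}$$

For an atom, (12) gives $\omega Q_I\ge B^2\sigma_I^2/(2\omega)$, so $\sigma_I^2\le4\omega Z_I$. Both sides are additive, so this holds for every union.

Let $Z$ be the value of $Z_I$ for the whole loop, and let $\bar g_I$ be the $\eta$-weighted mean of the $g_k$ over $I$. Every union $I=[r,t)$ then satisfies

$$\sigma_I\le2\sqrt{\omega Z},\qquad \|g_r-\bar g_I\|_2\le2\sqrt Z.\tag{18}$$

Now let $[r,t)$ be the whole loop $(\mathsf B_j,\dots,\mathsf B_0)$, and let the listed block $\mathsf B_l$, $l\ge1$, occupy $[i,i')$. The interval $[i',t)$ carries at least a quarter of the mass of $[i,t)$. Applying (18) to $[i,i')$, $[i',t)$ and $[i,t)$ gives $\|g_i-g_{i'}\|_2\le16\sqrt Z$. For the last step, (17) gives $\|g_{t-1}-g_t\|_2\le\sqrt Z$.

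Hence $\|g_r-g_t\|_2\le16(J+1)\sqrt Z$. By the choice of $\omega$,

$$|\mathbb Eg_t^Te_t|=|\mathbb E(g_t-g_r)^Te_t|\le Z/4.$$

This lets us pass from $a=e_t$ to $a=0$. Take $I_2$ to be the whole loop, with $h=0$ and $a=0$. Using balance and (18),

$$\mathbb EY=Z+2\mathbb Eg_t^Te_t+\mathbb E\|e_t\|^2\ge Z/2,$$

$$\mathbb EV_{I_2}(0)\ge-B^2\,\mathbb Ee_t^T(\bar g_{I_2}-g_t)\ge-B^2Z,\tag{19}$$

$$\Lambda\mathbb E\|\xi\|^2\le B^2Z,\qquad |\mathbb E\Delta^T\xi|\le B^2Z.$$

#### 3) Across loops

From now on $a=0$. Call a union $I$ of consecutive loops *stable* if $\mathbb EV_I\ge\Lambda\mathbb E\|\xi_I\|^2$.

The vector $\xi$ of a loop has mean zero given the history before that loop. Hence $\mathbb E\|\xi_I\|^2$ is additive over loops, and $\mathbb Eu^T\xi=0$ in (13). A one-step loop has $\xi=0$. In particular, $\mathsf L_0$ is stable, and (16) shows that admissible joins of stable intervals are stable.

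Appending a loop $\mathsf L_j$ of mass $B$ to a stable interval of mass $A\ge13B$ also preserves stability. Indeed, (15) and the estimates (19) give $\mathbb EX\le B\,\mathbb EY+3BZ$. Then (13) gives

$$\mathbb EV_I-\mathbb EV_{I_1}\ge\big(A^2/4-3AB-B^2\big)Z\ge B^2Z\ge\Lambda\mathbb E\|\xi\|^2.$$

The first 52 loops of $\mathsf O_0$ are joined admissibly. Since $|\mathsf L_j|\le4|\mathsf L_{j-1}|$, each later loop satisfies $A\ge13B$. So $\mathsf O_0$ is stable, and hence so is every $\mathsf O_l$.

Let $I=[0,t)$ be the first copy of the final $\mathsf O_l$, with mass $A\ge2\kappa$. Let $G=\sum_I\eta_kg_k$, and let $w_*$ be the minimizer. Convexity gives $D_{tk}\ge-g_k^T(w_t-w_*)$. Since $w_t=w_0-G+\xi_I$,

$$V_I+\tfrac12A^2\|g_t\|^2\le\tfrac12\|G\|^2+G^T(w_t-w_*)\le\tfrac12\|w_0-w_*+\xi_I\|^2.$$

Taking expectations and using stability, we obtain

$$A^2\,\mathbb E\|g_t\|^2\le\|w_0-w_*\|^2\le\kappa^2\|g_0\|^2.$$

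Each copy thus reduces the expected squared gradient norm by a factor of at least 4, and Algorithm 1 is $\varepsilon$-accurate.

#### 4) Cost

Each loop has fewer than $2^{J+2}$ steps and so costs at most $9n$. The list $\mathsf O_l$ has at most $53(J+1)2^l$ loops, and its mass is at least $(2+\theta)^l|\mathsf B_J|$. With $q'=\log_{2+\theta}2$,

$$|\mathsf B_J|=\omega\min\big\{(2+\theta)^J,\ 2^J(1+\theta/2)^{j_0}\big\}\ge c\,\omega\min\big\{(n/b)^{1/q'},\ n/b^{(1+q')/2}\big\}.$$

The final $l$ satisfies $2^l\le C\big(1+(\kappa/|\mathsf B_J|)^{q'}\big)$. One copy therefore costs at most

$$C_\theta(J+1)^3\big[n+n^{1-q'}b^{q'(1+q')/2}\kappa^{q'}+b\kappa^{q'}\big].$$

As $\theta\uparrow\sqrt2-1$, we have $q'\downarrow q$. Choosing $\theta$ close enough to $\sqrt2-1$ proves the theorem. ∎
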